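# Extreme-PLS with missing data when the mixing rate is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme Partial Least Squares looks for the direction along which covariates grow with a heavy-tailed response. Girard and Pakzad studied it when the covariates are missing at random, increasingly often in the tail, under a summability condition on the mixing coefficients. We ask whether the direction can be learned at all when no mixing rate is given. The answer is a necessary and sufficient condition on the set of tail exponents regarded as possible. Given the order of the noise moment, dependence alone and missingness alone are harmless. Together they can defeat every estimator, even when the complete data are i.i.d. and only the mask is dependent. We also construct two estimators with data-driven thresholds. The first is strongly consistent under ergodicity alone, on a region of exponents that is maximal up to its boundary. The second uses the periodogram of the times of extremes, and is consistent on the whole identifiable region when the failure mechanism is exogenous and monotone.

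## 1. Introduction

Instruments tend to fail during the events that extreme-value analysis is about. Their failures also have a memory, produced by ageing and maintenance, whose length is rarely known. It is therefore natural to ask which conclusions survive when this memory is left unquantified.

Dimension reduction for extreme responses was developed by Gardes (2018) and Aghbalou et al. (2024), among others; see Engelke et al. (2026) for a review. Extreme-PLS (EPLS), due to Bousebata et al. (2023), rests on the inverse model $X=g(Y)\beta+\varepsilon$. The noise need not be centered or independent of $Y$, so only the tail identifies $\beta$. Girard and Pakzad (2024) treat functional covariates with independent observations.

The closest work is Girard and Pakzad (2025), henceforth GP. There, each coordinate of $X$ is observed with probability proportional to a function $\lambda(Y)$ vanishing at infinity. Their analysis uses a deterministic threshold and the condition

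$$\sum_{i\ge1}\alpha^{\delta/(2+\delta)}(i)<\infty\quad\text{for some }\delta>0. \tag{1}$$

This paper determines exactly when such a condition can be dropped. Let $\gamma$ be the tail-index of $Y$, let $\kappa$ and $\tau$ be the indices of $g$ and $\lambda$, and let $q$ be the order of the noise moment. The direction is identifiable when $\gamma q\kappa>1$. For known $q$, the results can be summarized as follows.

| Setting | The direction can be learned on |
|---|---|
| Missing data, any prescribed mixing rate | $\gamma q\kappa>1$ |
| Complete data, ergodicity only | $\gamma q\kappa>1$ |
| Missing data, ergodicity or mixing at an unknown rate | $\gamma(q\kappa+\tau)\ge1$, and no larger set |
| Monotone exogenous mask, mixing at an unknown rate | $\gamma q\kappa>1$ |

The third line is one case of a criterion valid for an arbitrary set of exponents.

Impossibility results for ergodic samples have a long history; see Adams and Nobel (1998), Györfi et al. (1998) and Ryabko (2019). We borrow from them the scheme of forcing an estimator to change its mind infinitely often. Hiding a selection effect at a fine scale is in the spirit of Robins and Ritov (1997). On the positive side, we enumerate hypotheses as in Cover (1973) and Nobel (2006), and use a compatibility rule of the type of Lepskii (1990). To our knowledge, the criterion and the use of the periodogram against selection bias are new.

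Section 2 explains which tail functional is estimated. Section 3 gives the assumptions and the estimators. The results are stated in Section 4 and applied to three families of exponents in Section 5. The Appendix contains the proofs.

## 2. EPLS and sliced tail means

The EPLS direction is proportional to $\operatorname{cov}(X,Y\mid Y\ge y)$. Up to positive factors, GP estimate this covariance with the missing entries set to zero. If $\varepsilon=0$ and the mask $\Lambda^{(j)}$ equals one with probability $c_j\lambda(Y)$, then

$$\operatorname{cov}(\Lambda^{(j)}X^{(j)},Y\mid Y\ge y)=c_j\beta^{(j)}\operatorname{cov}(\lambda(Y)g(Y),Y\mid Y\ge y).$$

For power functions, the last covariance has the sign of $\kappa+\tau$. Theorem 1 of GP should therefore be read with $\kappa+\tau>0$.

We work instead with first moments, as Girard and Pakzad (2024) do, and localize them to the slices $B_m=[2^m,2^{m+1})$. The target is the direction of $\mathbb E(X\mid Y\in B_m)$ for large $m$. This requires neither a sign condition nor any moment of $Y$.

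## 3. Statistical framework

Throughout, $p\ge2$, $\|\cdot\|$ is the Euclidean norm, $\mathbb S$ is the unit sphere of $\mathbb R^p$, and $\odot$ is the componentwise product. For $z\in\{0,1\}^p$, $|z|$ is the number of ones. The class $RV_\rho$ consists of the measurable, ultimately positive functions that are regularly varying at infinity with index $\rho$.

**Model and tail conditions.** We use the EPLS model without the restriction $\gamma<1$.

- $(\mathrm M_1)$ $X=g(Y)\beta+\varepsilon$, with $\beta\in\mathbb S$.
- $(\mathrm A_1)$ $Y$ has a density $f\in RV_{-1/\gamma-1}$, with $\gamma>0$. Its survival function is $\bar F$.
- $(\mathrm A_2)$ $g\in RV_\kappa$, with $\kappa>0$, and $g$ is bounded on bounded sets.
- $(\mathrm A_3)$ $\mathbb E\|\varepsilon\|^q<\infty$, where $q>1$ and $\gamma q\kappa>1$.

If $\gamma q\kappa<1$, the tail of the signal can be absorbed into the noise and $\beta$ is not identifiable.

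**Missing data framework.** The observations are $(Y_i,\Lambda_i,\Lambda_i\odot X_i)_{i\le n}$, and an estimator is a sequence of Borel functions of them. The mask follows the missing-at-random mechanism of GP.

- $(\mathrm A_4)$ Given $(X,Y)$, the $\Lambda^{(j)}$ are independent Bernoulli variables with parameters $c_j\lambda(Y)$, where $c_j>0$, $\lambda\in RV_\tau$ and $\tau<0$.

We call $\vartheta=(\gamma,\kappa,\tau,q)$ the *exponents*, and write $\mathbb T$ for the set of values allowed above. The next assumption is used only where it is mentioned.

- $(\mathrm A_5)$ $\Lambda_i^{(j)}=\mathbf 1\{Y_i\le S_i^{(j)}\}$, where $(S_i)$ is a strictly stationary sequence in $[-\infty,\infty)^p$, independent of the sequence $(X_i,Y_i)$.

Thus each sensor has a time-varying breaking strength, and one that survives an event would have survived a milder one.

**Serial dependence.** Our standing assumption is the following.

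- $(\mathrm M_2)$ $(X_i,Y_i,\Lambda_i)_{i\ge1}$ is strictly stationary and ergodic, and its marginal law satisfies $(\mathrm M_1)$ and $(\mathrm A_1)$–$(\mathrm A_4)$.

For $\Theta\subset\mathbb T$, let $\mathcal E(\Theta)$ be the class of these processes with exponents in $\Theta$. The usual strong mixing coefficients are denoted by $\alpha(n)$.

**Inference.** Let $N_m$ be the number of $i\le n$ with $Y_i\in B_m$. Let $K_m^{(j)}$ be the number of those that also have $\Lambda_i^{(j)}=1$. Over these $K_m^{(j)}$ observations, let $\hat\mu_m^{(j)}$ be the mean of $X_i^{(j)}$, and $\hat F_m^{(j)}$ the empirical distribution function of $Y_i/2^m$. Put $\hat\beta_m=\hat\mu_m/\|\hat\mu_m\|$, or a fixed unit vector if this is undefined.

Given weights $w_m^{(j)}>0$, define

$$\Delta_m=\max_j\int_1^2|\hat F_m^{(j)}-\hat F_m^{(1)}|,\qquad Z_m=\max_j\Big(\frac{nw_m^{(j)}}{K_m^{(j)}}\Big)^{1/q},\qquad R_m=\Delta_m+\frac{Z_m}{\|\hat\mu_m\|},$$

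with $R_m=\infty$ when a denominator vanishes. The first term of $R_m$ checks that the coordinates were seen at comparable responses. The second controls the noise-to-signal ratio. The estimator is $\hat\beta_{\hat m}$, where $\hat m$ is the smallest minimizer of $R_m$ over $m\ge1$.

The *plain estimator* $\hat\beta^{\circ}$ uses $w_m^{(j)}=1$. The *periodogram estimator* $\hat\beta^{\Pi}$ uses

$$w_m^{(j)}=\frac{K_{m-1}^{(j)}+\Pi_{m-1}}{N_{m-1}},\qquad \Pi_m=\sup_{\zeta\in\mathbb C,\,|\zeta|=1}\Big|\sum_{i=1}^n\Big(\mathbf 1\{Y_i\in B_m\}-\frac{N_m}n\Big)\zeta^i\Big|, \tag{2}$$

with $w_m^{(j)}=1$ if $K_{m-1}^{(j)}=0$. Apart from the data, both estimators need only $q$.

## 4. Asymptotic properties of the estimators

We first record that any prescribed mixing rate, however slow, is sufficient.

**Proposition 1.** *Let $\bar\alpha(n)\to0$ be a given positive sequence. There are integers $m_n$, depending only on $\bar\alpha$, such that $\hat\beta_{m_n}\to\beta$ in probability for every process in $\mathcal E(\mathbb T)$ with $\alpha(n)=O(\bar\alpha(n))$.*

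This covers (1), which implies $\alpha(n)=O(1/n)$. Applied to i.i.d. samples, it also shows that the law of one observation determines $\beta$. The obstruction below is therefore not a lack of identifiability.

For $\vartheta,\vartheta'\in\mathbb T$, put

$$D(\vartheta,\vartheta')=\max\Big\{\frac1\gamma-\frac1{\gamma'},\ \ q(\kappa\vee\kappa')-\frac1{\gamma'}+\max_{s\in\{1,p\}}s(\tau'-\tau)\Big\}.$$

**Theorem 1.** *For any nonempty $\Theta\subset\mathbb T$, the following are equivalent.*

*(a) Some estimator converges to $\beta$ almost surely for every process in $\mathcal E(\Theta)$.*

*(b) Some estimator converges to $\beta$ in probability for every $\alpha$-mixing process in $\mathcal E(\Theta)$.*

*(c) $\inf_{\vartheta'\in\Theta}D(\vartheta,\vartheta')>0$ for every $\vartheta\in\Theta$.*

*Suppose that (c) fails at $\vartheta$. Let $\check\beta_n$ be consistent in probability for every geometrically $\alpha$-mixing process in $\mathcal E(\Theta)$. Then there is an $\alpha$-mixing process with exponents $\vartheta$ under which every point of $\mathbb S$ is the limit in probability of a subsequence of $\check\beta_n$.*

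*If $\gamma$ is constant on $\Theta$, these assertions remain true when one considers only processes for which the $(X_i,Y_i)$ are i.i.d. and $\Lambda_i=H(Y_i,U_i)$, with $H$ measurable and $(U_i)$ a stationary sequence independent of $(X_i,Y_i)_{i\ge1}$.*

We call $\Theta$ *learnable* when (c) holds. The inequality $D(\vartheta,\vartheta')\le0$ means that a process of type $\vartheta$ can imitate one of type $\vartheta'$ for a long time. The first term says that its response has enough tail mass. The second says that the covariates revealed under $\vartheta'$, taken $s$ at a time, are rare enough to be charged to the noise.

The estimator constructed for (a) is only an existence device. The next two results concern the explicit estimators of Section 3.

**Theorem 2.** *Assume $(\mathrm M_2)$ and $\gamma(q\kappa+\tau)>1$.*

*(i) $\hat\beta^\circ\to\beta$ almost surely. This also holds for complete data, with $\lambda\equiv1$ and $\tau=0$.*

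*(ii) Assume moreover (1), and that $t\mapsto\log g(e^t)$ is ultimately Lipschitz. Put $\theta=1+\delta/(2+\delta)$. For every $y_n\to\infty$ with $n(\lambda\bar F)^\theta(y_n)\to\infty$,*

$$\|\hat\beta^\circ-\beta\|=O_{\mathbb P}\Big(\frac1{\sqrt{n(\lambda\bar F)^\theta(y_n)}}+\frac1{g(y_n)(\lambda\bar F)^{1/q}(y_n)}\Big).$$

GP assume the stronger inequality $\gamma(q\kappa+2\tau)>1$, together with (1) and several upper bounds on $\gamma$. Their Gaussian limit is stated for thresholds at which the first term in (ii) dominates. For links as in (ii), $\hat\beta^\circ$ therefore attains each of those rates without being given $y_n$ or $\delta$. Its second term is larger than their bias bound by the factor $\lambda^{-1/q}(y_n)$.

**Theorem 3.** *Assume $(\mathrm M_2)$ and $(\mathrm A_5)$, and that $(Y_i)$ is $\alpha$-mixing, at any rate. Then $\hat\beta^\Pi\to\beta$ in probability, whatever the value of $\tau<0$.*

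No mixing is required of the breaking strengths. Up to null sets, $(\mathrm A_5)$ describes the masks $H(Y_i,U_i)$ of Theorem 1 for which $H$ is nonincreasing in its first argument. Independence of the failure mechanism from the data is thus insufficient, whereas independence together with monotonicity is sufficient.

## 5. Illustration on three families of exponents

### 5.1. Only the noise moment is known

Fix $q$, and let $\Theta_q$ consist of the exponents with this $q$ and $\gamma(q\kappa+\tau)\ge1$. On this set,

$$D(\vartheta,\vartheta')\ge q\kappa'-1/\gamma'+\tau'-\tau\ge-\tau>0,$$

so $\Theta_q$ is learnable.

Now let $\vartheta'=(\gamma',\kappa',\tau',q)\in\mathbb T\setminus\Theta_q$. For $\tau<0$ close to zero, $\vartheta=(\gamma',\kappa',\tau,q)$ belongs to $\Theta_q$ and $D(\vartheta,\vartheta')=0$. Hence adding a single point with the same $q$ destroys learnability. Since $\vartheta$ and $\vartheta'$ share their tail-index, this happens even with i.i.d. complete data.

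### 5.2. Only the missingness exponent is unknown

Fix $\gamma,\kappa,q$, and let $\tau$ range over a set $T$. Condition (c) becomes

$$\tau-\inf T<q\kappa-1/\gamma\quad\text{for all }\tau\in T.$$

The missingness exponent must therefore be known in advance to within $q\kappa-1/\gamma$. Conversely, if $\gamma$ and $\tau$ are known, then $D(\vartheta,\vartheta')\ge q\kappa-1/\gamma>0$, and neither $\kappa$ nor $q$ needs to be known.

### 5.3. The number of covariates matters

Let $\Theta$ consist of $\vartheta=(1/2,1,-2,3)$ and $\vartheta'=(1/8,1,-1,9)$. Then $D(\vartheta,\vartheta')=p-5$, and the three other values of $D$ on $\Theta^2$ are positive. Each singleton is learnable, but their union is learnable if and only if $p\ge6$.

## 6. Appendix: Proofs

The symbols $\lesssim$ and $\asymp$ hide constants that may depend on the process. We use the following facts on regular variation (Bingham et al., 1987, Chapter 1). If $\varphi\in RV_\rho$, then $\varphi(2^mx)/\varphi(2^m)\to x^\rho$ uniformly on $[1,2]$, and $\varphi(2^m)=2^{\rho m+o(m)}$. Also, $\bar F(y)\sim\gamma yf(y)$. Consequently, for fixed $h\in(0,1]$ and large $m$,

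$$\mathbb P(2^m\le Y<(1+h)2^m)\asymp\bar F(2^m),\qquad \mathbb P(Y\in B_m,\Lambda^{(j)}=1)\asymp(\lambda\bar F)(2^m). \tag{3}$$

### 6.1. Preliminary results

The first lemma is deterministic. Define $\sigma_m\ge0$ by

$$\sigma_m^q=\max_j\frac1{nw_m^{(j)}}\sum_{i=1}^n\Lambda_i^{(j)}\mathbf 1\{Y_i\in B_m\}\|\varepsilon_i\|^q.$$

**Lemma 1.** *There are constants $C,m_0$ and a sequence $o_m\to0$, depending only on $g$ and $p$, with the following property. If $m\ge m_0$ and all $K_m^{(j)}$ are positive, then*

$$\frac{\|\hat\mu_m\|}{Z_m}\ge\frac{g(2^m)}{2Z_m}-\sqrt p\,\sigma_m,\qquad \|\hat\beta_m-\beta\|\le C(1+\sigma_m)R_m+o_m.$$

*If $t\mapsto\log g(e^t)$ is ultimately Lipschitz, one may take $o_m=0$.*

**Proof.** Put $g_m(x)=g(2^mx)/g(2^m)$ and $\bar g^{(j)}=\int g_m\,d\hat F_m^{(j)}$. For large $m$, $\bar g^{(j)}\ge1/2$. We have

$$\hat\mu_m=g(2^m)\,\bar g\odot\beta+\bar\varepsilon,$$

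where $\bar\varepsilon^{(j)}$ averages the $K_m^{(j)}$ corresponding noise terms. Hölder's inequality gives $|\bar\varepsilon^{(j)}|\le\sigma_mZ_m$, which proves the first bound.

Integration by parts gives

$$|\bar g^{(j)}-\bar g^{(1)}|\le\kappa2^\kappa\Delta_m+2\sup_{x\in[1,2]}|g_m(x)-x^\kappa|.$$

In the Lipschitz case, the functions $g_m$ are uniformly Lipschitz for large $m$, and the bound becomes $C\Delta_m$. Two uses of the inequality $\|u/\|u\|-v/\|v\|\|\le2\|u-v\|/\|u\|$ now yield

$$\|\hat\beta_m-\beta\|\le\frac{2\sqrt p\,\sigma_mZ_m}{\|\hat\mu_m\|}+4\max_j|\bar g^{(j)}-\bar g^{(1)}|.\qquad\square$$

The next lemma applies the ergodic theorem only on fixed slices, which is why no rate is needed.

**Lemma 2.** *Assume $(\mathrm M_2)$. Suppose that each weight $w_m^{(j)}$ converges almost surely, as $n\to\infty$, to a constant $\bar w_m^{(j)}\in(0,\infty)$, and that*

$$(g^q\lambda\bar F)(2^m)\big/\max_j\bar w_m^{(j)}\to\infty\quad\text{as }m\to\infty.$$

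*If $\sup_m\sigma_m$ is almost surely bounded in $n$, then $\hat m\to\infty$ and $\hat\beta_{\hat m}\to\beta$ almost surely. If it is bounded in probability, both limits hold in probability.*

**Proof.** Fix $m$. If $\mathbb E[\lambda(Y)\mathbf 1\{Y\in B_m\}]=0$, then $R_m=\infty$ almost surely. Otherwise, $\hat\mu_m$ has a finite almost sure limit and $Z_m\to\bar Z_m\in(0,\infty)$. In both cases $\liminf_nR_m>0$.

In the second case, each $\hat F_m^{(j)}$ converges to a continuous distribution function. This limit does not depend on $j$, because $c_j$ cancels. Hence $\Delta_m\to0$ almost surely.

By (3) and the hypothesis, $g(2^m)/\bar Z_m\to\infty$. The first bound of Lemma 1, applied with $m$ fixed and arbitrarily large, gives $R_{\hat m}\to0$. This forces $\hat m\to\infty$, and the second bound concludes. $\square$

The following lemma is used when a mixing rate is available.

**Lemma 3.** *Let $m=m_n\to\infty$ be deterministic, $v_n=(\lambda\bar F)(2^m)$, and*

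$$K^{(j)}(x)=\sum_{i\le n}\Lambda_i^{(j)}\mathbf 1\{2^m\le Y_i\le2^mx\}.$$

*Suppose that $\operatorname{var}K^{(j)}(x)\lesssim(nv_nr_n)^2$ uniformly in $j$ and $x\in[1,2]$, where $r_n\to0$. Then $nv_n/K_m^{(j)}=O_{\mathbb P}(1)$ and $\Delta_m=O_{\mathbb P}(r_n)$.*

**Proof.** Drop the superscript. Almost surely $K(2)=K_m$, so the first claim follows from (3) and Chebyshev's inequality. The function $F_m(x)=\mathbb EK(x)/\mathbb EK(2)$ does not depend on $j$, and

$$|\hat F_m(x)-F_m(x)|\le\frac{|K(x)-\mathbb EK(x)|+|K(2)-\mathbb EK(2)|}{K(2)}.$$

The integral of the numerator over $[1,2]$ has expectation $O(nv_nr_n)$. $\square$

The last lemma explains the weights (2). Under $(\mathrm A_5)$, put

$$O_{m,i}^{(j)}=\mathbf 1\{S_i^{(j)}\ge2^m\},\qquad \bar O_m^{(j)}=\frac1n\sum_{i\le n}O_{m,i}^{(j)}.$$

The unobservable quantity $\bar O_m^{(j)}$ is the fraction of all dates at which sensor $j$ would have survived the level $2^m$. Part (ii) says that $w_m^{(j)}$ is an upper confidence bound for it at every sample size. Part (i) is a case of the uniform Wiener–Wintner theorem (Bourgain, 1990), whose short proof we include.

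**Lemma 4.** *(i) If $(Y_i)$ is stationary and $\alpha$-mixing, then $\Pi_m/n\to0$ almost surely for each $m$.*

*(ii) Under $(\mathrm A_5)$, the weights (2) satisfy $\mathbb P(w_m^{(j)}<\bar O_m^{(j)})\le\mathbb P(S_1^{(j)}\ge2^m)$ for all $n,m,j$.*

**Proof.** (i) Put $d_i=\mathbf 1\{Y_i\in B_m\}-\mathbb P(Y\in B_m)$. Using $d_i$ in place of the empirically centered indicators changes $\Pi_m/n$ by $o(1)$ almost surely. For $L\ge1$ and $|\zeta|=1$,

$$\Big|\sum_{i\le n}d_i\zeta^i\Big|\le\sum_{i\le n}\Big|\frac1L\sum_{h=1}^Ld_{i+h}\zeta^h\Big|+2L.$$

Apply the Cauchy–Schwarz inequality, expand the square and use the ergodic theorem. This gives

$$\limsup_n(\Pi_m/n)^2\le L^{-2}\sum_{h,h'\le L}|\mathbb Ed_hd_{h'}|.$$

The right side tends to zero as $L\to\infty$, by mixing.

(ii) Write $O_i=O_{m,i}^{(j)}$, and now let $d_i=\mathbf 1\{Y_i\in B_{m-1}\}-N_{m-1}/n$. When $Y_i\in B_{m-1}$, monotonicity gives $\Lambda_i^{(j)}\ge O_i$. Therefore

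$$K_{m-1}^{(j)}\ge N_{m-1}\bar O_m^{(j)}+\sum_{i\le n}d_iO_i.$$

By Herglotz's theorem, $\mathbb EO_iO_{i'}=\int\zeta^{i-i'}\nu(d\zeta)$ for a positive measure $\nu$ on the unit circle, of mass $\mathbb EO_1$. Independence then yields

$$\mathbb E\Big[\Big(\sum_id_iO_i\Big)^2\,\Big|\,Y_1,\dots,Y_n\Big]=\int\Big|\sum_id_i\zeta^i\Big|^2\nu(d\zeta)\le\Pi_{m-1}^2\,\mathbb EO_1.$$

Thus $|\sum_id_iO_i|\le\Pi_{m-1}$ outside an event of probability at most $\mathbb EO_1$. This inequality implies $w_m^{(j)}\ge\bar O_m^{(j)}$, which is also true when the weight is set to one. $\square$

### 6.2. Proof of main results

**Proof of Proposition 1.** Put $\chi_n=n^{-1}(1+\sum_{i\le n}\bar\alpha(i))$, so that $\chi_n\to0$. Choose $m=m_n\to\infty$ with $m_n=o(\log(1/\chi_n))$.

The variances in Lemma 3 are $O(n^2\chi_n)$. Since $\log(1/v_n)=O(m_n)$, that lemma applies with $r_n=\chi_n^{1/2}/v_n\to0$.

The estimator $\hat\beta_m$ does not depend on the weights, so we may use Lemma 1 with $w_m^{(j)}=\lambda(2^m)$. Then $\mathbb E\sigma_m^q\lesssim1$ by $(\mathrm A_4)$, and $Z_m=O_{\mathbb P}(\bar F^{-1/q}(2^m))$. As $\gamma q\kappa>1$, we get $g(2^m)/Z_m\to\infty$ and $R_m\to0$ in probability. The result follows. $\square$

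**Proof of Theorem 1.** Stationary $\alpha$-mixing sequences are ergodic, so (a) implies (b).

***Part I: (c) implies (a).***

*Step 1: a countable list of candidates.* Call $(a,k,t,r)\in(0,\infty)^4$ admissible if every $\vartheta'\in\Theta$ satisfies

$$a>1/\gamma'\qquad\text{or}\qquad r(k\vee\kappa')-1/\gamma'+s(\tau'+t)>0\ \text{ for some }s\in\{1,p\}. \tag{4}$$

Let $\vartheta\in\Theta$. Replacing $(1/\gamma,\kappa,-\tau)$ by $(a,k,t)$ changes $D(\vartheta,\vartheta')$ by at most $|a-1/\gamma|+q|k-\kappa|+p|t+\tau|$, uniformly in $\vartheta'$. By (c), $(a,k,t,q)$ is therefore admissible whenever $(a,k,t)$ is close enough to $(1/\gamma,\kappa,-\tau)$.

For each rational triple $(a,k,t)$, retain countably many admissible values of $r$, such that every admissible value is at least as large as a retained one. A *candidate* is a tuple $\mathbf c=(a,k,t,r,b)$, with $r$ retained and $b$ in a fixed countable dense subset of $\mathbb S$. Enumerate the candidates as $\mathbf c_1,\mathbf c_2,\dots$

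Fix $\eta\in(0,1)$ and define the statistic

$$J_n(\mathbf c)=\frac1n\sum_{i\le n}(Y_i\vee1)^a+\sum_{m\ge0}\inf_{u\ge1}\frac1n\sum_{i\le n:\,Y_i\in B_m}Y_i^{t|\Lambda_i|}\Big(\|\Lambda_i\odot(X_i-uY_i^kb)\|-\eta uY_i^k\Big)_+^r.$$

In the next two steps, the process has exponents $\vartheta\in\Theta$ and direction $\beta$.

*Step 2: $J_n$ is bounded for some candidate.* By Step 1, there is a candidate with

$$a<1/\gamma,\quad t<-\tau,\quad r\le q,\quad 1<2^{\kappa-k}<1+\eta/2,\quad \|b-\beta\|\le\eta/2.$$

For large $m$, take $u=g(2^m)2^{-mk}\ge1$. Then $|g(y)/(uy^k)-1|\le\eta/2$ on $B_m$, so that $\|g(y)\beta-uy^kb\|\le\eta uy^k$. The positive part in $J_n$ is thus at most $\|\varepsilon_i\|$. On the finitely many remaining slices, $u=1$ bounds it by $C+\|\varepsilon_i\|$.

Hence $J_n(\mathbf c)$ is at most the sample mean of

$$(Y\vee1)^a+(Y\vee1)^{t|\Lambda|}(C+\|\varepsilon\|)^r.$$

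This variable is integrable. Indeed, by $(\mathrm A_4)$,

$$\mathbb E[(Y\vee1)^{t|\Lambda|}\mid X,Y]\le\prod_j\big(1+c_j\lambda(Y)(Y\vee1)^t\big),$$

and the product is bounded because $t<-\tau$. By the ergodic theorem, $\sup_nJ_n(\mathbf c)<\infty$ almost surely.

*Step 3: $J_n\to\infty$ almost surely for each candidate with $\|b-\beta\|\ge10\sqrt p\,\eta$.* Apply (4) to the true exponents. If $a>1/\gamma$, the first term of $J_n$ diverges. Otherwise, take $s\in\{1,p\}$ with

$$e:=r(k\vee\kappa)-1/\gamma+s(\tau+t)>0.$$

Choose $h\in(0,1]$ with $(1+h)^{k\vee\kappa}<1+\eta$, and consider the events

$$G_m^{(j)}=\{2^m\le Y<(1+h)2^m,\ \|\varepsilon\|\le\eta g(2^m),\ \Lambda^{(j)}=1,\ |\Lambda|=s\}.$$

Markov's inequality and $\gamma q\kappa>1$ give $\mathbb P(\|\varepsilon\|>\eta g(2^m))=o(\bar F(2^m))$. By (3) and $(\mathrm A_4)$, it follows that $\mathbb P(G_m^{(j)})\asymp(\lambda^s\bar F)(2^m)$.

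Let $m$ be large and $u\ge1$. Put $x_1=g(2^m)$ and $x_2=u2^{mk}$. Since $\beta$ and $b$ are unit vectors,

$$\|x_1\beta-x_2b\|^2=(x_1-x_2)^2+x_1x_2\|\beta-b\|^2\ge\tfrac14(x_1+x_2)^2\|\beta-b\|^2.$$

So some coordinate $j$ satisfies $|x_1\beta^{(j)}-x_2b^{(j)}|\ge5\eta(x_1+x_2)$. On $G_m^{(j)}$, we have $|g(Y)-x_1|\le\eta x_1$ and $|uY^k-x_2|\le\eta x_2$. The positive part in $J_n$ is then at least

$$5\eta(x_1+x_2)-2\eta x_1-3\eta x_2\ge\eta\,\big(g(2^m)\vee2^{mk}\big).$$

The coordinate $j$ may depend on $u$, but this bound does not. The ergodic theorem gives

$$\liminf_nJ_n(\mathbf c)\ge2^{mts}\eta^r\big(g(2^m)\vee2^{mk}\big)^r\min_j\mathbb P(G_m^{(j)})=2^{em+o(m)}.$$

Letting $m\to\infty$ proves the claim.

*Step 4: selection.* For $l\ge1$, take $\eta=1/(10\sqrt p\,l)$. Let $\hat b_l$ be the direction of the first candidate minimizing $\nu+J_n(\mathbf c_\nu)$ over $\nu\ge1$. By Step 2, almost surely only finitely many candidates are ever selected. By Step 3, $\|\hat b_l-\beta\|\le1/l$ for all large $n$.

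Let $L_n$ be the largest $l\le n$ such that the closed balls with centers $\hat b_{l'}$ and radii $1/l'$, for $l'\le l$, have a common point. For fixed $l$, eventually $\beta$ lies in the first $l$ balls. Then $L_n\ge l$ and $\|\hat b_{L_n}-\beta\|\le3/l$. Thus $\hat b_{L_n}\to\beta$ almost surely.

***Part II: the counterexample.*** Suppose that (c) fails at $\vartheta$, and let $\check\beta_n$ be as in the statement. Constructing the announced process also proves that (b) implies (c).

Fix positive numbers $e_l\downarrow0$ with $e_1<\frac12\min(-\tau,1/\gamma)$. Choose $\vartheta_l=(\gamma_l,\kappa_l,\tau_l,q_l)\in\Theta$ with $D(\vartheta,\vartheta_l)<e_l$. Then $\bar\gamma_l:=\gamma\vee\gamma_l$ is at most $2\gamma$ and tends to $\gamma$. Fix $\beta\in\mathbb S$ and a dense sequence $(b_l)$ in $\mathbb S$, and put $\rho_l=2^{-l}$.

*Step 1: a family of mixing processes.* A *block* with index $l$ consists of the following objects:

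- an interval $I_l\subset[1,\infty)$ and a Borel map $\phi:I_l\to\mathbb R^p$;
- two nonnegative densities $h_{l,0},h_{l,1}$ on $I_l\times\{0,1\}^p$, each of mass at most $\rho_l/2$;
- a stationary Markov chain $(E_i^l)_i$ on $\{0,1\}$, which at each step is redrawn from the Bernoulli$(\rho_l)$ law with probability $\omega_l>0$ and is otherwise unchanged.

A block is *static* if $h_{l,0}=h_{l,1}$. It then needs no chain.

Blocks with disjoint intervals and independent chains define a stationary process as follows. Given the chains, draw the pairs $(Y_i,\Lambda_i)$ independently, with density $h_{l,E_i^l}$ on each $I_l\times\{0,1\}^p$. Spread the remaining mass uniformly on $[0,1)\times\{0,1\}^p$. Set $X_i=\phi(Y_i)$, with $\phi=0$ on $[0,1)$.

For an instantaneous function of independent sequences, the coefficient $\alpha(n)$ is at most the sum of their coefficients (Bradley, 2005, Theorem 5.2). Therefore

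$$\alpha(n)\le\sum_l\rho_l(1-\omega_l)^n.$$

The process is always $\alpha$-mixing, and geometrically so when there are finitely many blocks.

We construct blocks on intervals $I_l=[M_l,M_{l+1})$ by induction, together with positive continuous functions $f$ and $\lambda$ on $[1,\infty)$ satisfying

$$p\lambda(M_l)\le\rho_l,\qquad 2\gamma M_lf(M_l)\le\rho_l^2/2. \tag{5}$$

Start with $M_1=1$ and with $f(1),\lambda(1)$ small enough. Steps 2 to 4 describe stage $l$.

*Step 2: a true tail and a decoy tail.* Write $Q_v(z)=v^{|z|}(1-v)^{p-|z|}$. For $y\ge M_l$ and $x=y/M_l$, define

$$f_l(y)=f(M_l)x^{-1/\bar\gamma_l-1},\qquad \lambda_l(y)=\lambda(M_l)x^{\tau+e_l},\qquad h_l(y,z)=f_l(y)Q_{\lambda_l(y)}(z),$$

$$\tilde f_l(y)=f(M_l)x^{-1/\gamma_l-1},\qquad \tilde\lambda_l(y)=\xi_l\lambda(M_l)x^{\tau_l},\qquad \tilde h_l(y,z)=\tilde f_l(y)Q_{\tilde\lambda_l(y)}(z),$$

where $\xi_l\in(0,1/2]$. We have $\tilde f_l\le f_l$ and, by (5), $\int_{M_l}^\infty f_l\le\rho_l^2/2$.

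Let $\pi_l(y)=\max_{z\ne0}\tilde h_l(y,z)/h_l(y,z)$. By (5), $Q_{\lambda_l}(z)\ge\lambda_l^{|z|}/2$. The definition of $D$ then gives

$$x^{q(\kappa\vee\kappa_l)}\pi_l(y)f_l(y)\le2\xi_lf(M_l)\,x^{-1+D(\vartheta,\vartheta_l)-e_l}.$$

Since $q\kappa>1/\bar\gamma_l$, this implies $\pi_l\le1$. The right side is integrable, so we can fix $\xi_l$ such that

$$\int_{M_l}^\infty y^{q(\kappa\vee\kappa_l)}\pi_l(y)f_l(y)\,dy<\rho_l. \tag{6}$$

*Step 3: the decoy process.* Let $\mathbb P_l$ be defined by blocks $1,\dots,l-1$ and a static block on $[M_l,\infty)$, with density $\tilde h_l$ and $\phi(y)=y^{\kappa_l}b_l$.

Each earlier block $l'$ has marginal density $h_{l'}$, by (8) below, and a bounded map $\phi$. Moreover, $X$ is a function of $Y$. So $(\mathrm A_4)$ holds with $c_j=1$. Thus $\mathbb P_l$ is a geometrically mixing process with exponents $\vartheta_l$, direction $b_l$, link $|y|^{\kappa_l}$ and bounded noise.

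By consistency, there is $n_l>n_{l-1}$ (with $n_0=0$) such that

$$\mathbb P_l(V_l)\le1/l,\qquad\text{where } V_l=\{\|\check\beta_{n_l}-b_l\|>1/l\}.$$

Set $f=f_l$ and $\lambda=\lambda_l$ on $[M_l,M_{l+1}]$. Here $M_{l+1}\ge2M_l$ is chosen so large that (5) holds at $l+1$ and

$$2\gamma M_{l+1}f(M_{l+1})\le1/(ln_l). \tag{7}$$

Let $\mathbb P_l^\circ$ be obtained by restricting the static block to $I_l$. By (7), this moves mass at most $1/(ln_l)$ per observation. Hence $\mathbb P_l^\circ(V_l)\le2/l$.

*Step 4: moving the decoy onto a small set.* For a Borel set $A\subset I_l$, define on $I_l$

$$h^A(y,z)=\frac{\mathbf 1_A(y)}{\pi_l(y)}\tilde h_l(y,z)\quad(z\ne0),\qquad h^A(y,0)=\psi(y)\Big(f_l(y)-\sum_{z\ne0}h^A(y,z)\Big),$$

where

$$\psi(y)=\frac{\tilde h_l(y,0)}{f_l(y)-\sum_{z\ne0}\tilde h_l(y,z)}\in(0,1].$$

Then $0\le h^A(y,z)\le h_l(y,z)$ for $z\ne0$. Also $h^A(y,0)\ge0$ and $\sum_zh^A(y,z)\le f_l(y)$. The density $h^A$ is affine in $\mathbf 1_A$ with bounded coefficients, and it becomes $\tilde h_l$ when $\mathbf 1_A$ is replaced by $\pi_l$.

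Put $\phi^A(y)=y^{\kappa_l}b_l$ on $A$ and $\phi^A(y)=y^\kappa\beta$ on $I_l\setminus A$. Let $\mathbb P_l^A$ use the earlier blocks and the static block $(h^A,\phi^A)$. No covariate is revealed on $I_l\setminus A$. The observations are therefore the same function of $(Y_i,\Lambda_i)_{i\le n_l}$ under $\mathbb P_l^A$ as under $\mathbb P_l^\circ$.

Split $I_l$ into $N$ equal cells. Let $A$ contain, from each cell, the initial segment whose length is the integral of $\pi_l$ over that cell. As $N\to\infty$, $\mathbf 1_A\to\pi_l$ in the weak-* topology of $L^\infty(I_l)$.

Given the earlier chains, $(Y_i,\Lambda_i)_{i\le n_l}$ has a product density on a bounded set. Its factors are uniformly bounded and converge weak-* to those under $\mathbb P_l^\circ$. Probabilities of rectangles therefore converge, and by uniform boundedness so do those of all Borel sets. Thus $\mathbb P_l^A(V_l)\to\mathbb P_l^\circ(V_l)$. In view of (6), we may fix $A=A_l$ with

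$$\mathbb P_l^{A_l}(V_l)\le3/l,\qquad \int_{A_l}y^{q(\kappa\vee\kappa_l)}f(y)\,dy\le\rho_l.$$

Block $l$ is now defined by $\phi=\phi^{A_l}$ and

$$h_{l,0}=h^{A_l},\qquad h_{l,1}=\frac{h_l-(1-\rho_l)h_{l,0}}{\rho_l},\qquad \omega_l=\frac1{ln_l}. \tag{8}$$

The function $h_{l,1}$ is nonnegative. For $z\ne0$, this follows from $h_{l,0}\le h_l$. For $z=0$, it follows from $h_{l,0}\le f_l$ and $h_l(y,0)\ge(1-\rho_l)f_l(y)$, by (5). Both densities have mass at most $\rho_l/2$. This completes stage $l$.

*Step 5: the limiting process.* Let $\mathbb P$ use all the blocks. It is $\alpha$-mixing by Step 1. By (8), $(Y,\Lambda)$ has density $f(y)Q_{\lambda(y)}(z)$ for $y\ge1$. The logarithmic slopes of $f$ and $\lambda$ converge to $-1/\gamma-1$ and $\tau$, so $(\mathrm A_1)$ and $(\mathrm A_4)$ hold.

Take $g(y)=|y|^\kappa$. The noise has norm at most $2Y^{\kappa\vee\kappa_l}$ on $\{Y\in A_l\}$, has norm at most one on $\{Y<1\}$, and vanishes elsewhere. Hence

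$$\mathbb E\|\varepsilon\|^q\le1+2^q\sum_l\rho_l<\infty.$$

The process has exponents $\vartheta$ and direction $\beta$.

Since $y^{1+1/(2\gamma)}f(y)$ is nonincreasing, (7) gives $\mathbb P(Y\ge M_{l+1})\le1/(ln_l)$. Among the first $n_l$ observations, redraw those with $Y_i\ge M_{l+1}$ uniformly on $[0,1)\times\{0,1\}^p$. Conditionally on $E_1^l=\dots=E_{n_l}^l=0$, the modified sample has law $\mathbb P_l^{A_l}$. Therefore

$$\mathbb P(V_l)\le\frac3l+(\rho_l+n_l\omega_l)+\frac1l=\rho_l+\frac5l.$$

So $\check\beta_{n_l}-b_l\to0$ in probability. Every point of $\mathbb S$ is the limit of a subsequence of $(b_l)$, which proves the assertion on subsequences.

Finally, suppose that $\gamma$ is constant on $\Theta$. Then $\tilde f_l=f_l$ and $\psi=1$, so every block density has $Y$-marginal $f(1)y^{-1/\gamma-1}$. Under $\mathbb P$ and each $\mathbb P_l$, the pairs $(X_i,Y_i)$ are thus i.i.d. and independent of the chains. The mask can be generated from $Y_i$ and $U_i$, where $U_i$ consists of the states of the chains at time $i$ and an independent uniform variable. This proves the last assertion. $\square$

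**Proof of Theorem 2.** (i) With unit weights, $\sup_m\sigma_m^q\le n^{-1}\sum_{i\le n}\|\varepsilon_i\|^q$, which is almost surely bounded. The function $g^q\lambda\bar F$ has index $q\kappa+\tau-1/\gamma>0$, so Lemma 2 applies. This argument does not use $\tau<0$.

(ii) Take $m_n=\lfloor\log_2y_n\rfloor$. Davydov's inequality (Doukhan, 1994, Section 1.2, Theorem 3) bounds the covariance of two variables at lag $i$ by $8\alpha^{\delta/(2+\delta)}(i)$ times the product of their $L^{2+\delta}$ norms. By (1) and (3), the variances in Lemma 3 are $O(nv_n^{2/(2+\delta)})$. That lemma thus applies with $r_n=(nv_n^\theta)^{-1/2}$.

In particular, $Z_{m_n}=O_{\mathbb P}(v_n^{-1/q})$. Since $g(y_n)v_n^{1/q}\to\infty$, the first bound of Lemma 1 yields

$$R_{\hat m}\le R_{m_n}=O_{\mathbb P}\Big(r_n+\frac1{g(y_n)v_n^{1/q}}\Big).$$

As $\hat m\to\infty$ and $v_n\asymp(\lambda\bar F)(y_n)$, the second bound of Lemma 1, with $o_m=0$, concludes. $\square$

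**Proof of Theorem 3.** We check the hypotheses of Lemma 2. If $\mathbb P(Y\in B_{m-1},\Lambda^{(j)}=1)=0$, then $w_m^{(j)}=1$ almost surely. Otherwise, Lemma 4(i) gives the almost sure limit

$$\bar w_m^{(j)}=\mathbb P(\Lambda^{(j)}=1\mid Y\in B_{m-1})>0.$$

For large $m$, $\bar w_m^{(j)}\asymp\lambda(2^m)$. The growth condition of Lemma 2 therefore follows from $\gamma q\kappa>1$.

It remains to bound $\sup_m\sigma_m$ in probability. With the convention $0/0=0$, put

$$W_n=\sum_{j=1}^p\sum_{m\ge1}\frac1{n\bar O_m^{(j)}}\sum_{i\le n}O_{m,i}^{(j)}\mathbf 1\{Y_i\in B_m\}\|\varepsilon_i\|^q.$$

Conditioning on the sequence $(S_i)$ gives

$$\mathbb EW_n\le p\sum_m\mathbb E\big[\|\varepsilon\|^q\mathbf 1\{Y\in B_m\}\big]\le p\,\mathbb E\|\varepsilon\|^q.$$

By $(\mathrm A_5)$, $\mathbb P(S_1^{(j)}\ge2^m)\le\bar w_m^{(j)}\lesssim\lambda(2^m)$ for large $m$. This is summable, since $\tau<0$. Given $\eta>0$, Lemma 4(ii) thus provides $m_1$ such that, for every $n$, with probability at least $1-\eta$,

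$$w_m^{(j)}\ge\bar O_m^{(j)}\quad\text{for all }j\text{ and all }m>m_1.$$

When $Y_i\in B_m$, monotonicity gives $\Lambda_i^{(j)}\le O_{m,i}^{(j)}$. On the event above, it follows that $\sup_{m>m_1}\sigma_m^q\le W_n$. Each of the finitely many remaining $\sigma_m$ converges almost surely to a finite limit. Hence $\sup_m\sigma_m=O_{\mathbb P}(1)$, and Lemma 2 completes the proof. $\square$

## References

Adams, T. M. and A. B. Nobel (1998). On density estimation from ergodic processes. *Ann. Probab.* 26, 794–804.

Aghbalou, A., F. Portier, A. Sabourin and C. Zhou (2024). Tail inverse regression: dimension reduction for prediction of extremes. *Bernoulli* 30, 503–533.

Bingham, N. H., C. M. Goldie and J. L. Teugels (1987). *Regular Variation*. Cambridge University Press.

Bourgain, J. (1990). Double recurrence and almost sure convergence. *J. Reine Angew. Math.* 404, 140–161.

Bousebata, M., G. Enjolras and S. Girard (2023). Extreme partial least-squares. *J. Multivariate Anal.* 194, 105101.

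Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* 2, 107–144.

Cover, T. M. (1973). On determining the irrationality of the mean of a random variable. *Ann. Statist.* 1, 862–871.

Doukhan, P. (1994). *Mixing: Properties and Examples*. Springer.

Engelke, S., N. Gnecco and A. Sabourin (2026). Extrapolation in statistical learning with extreme value theory. arXiv:2605.01909.

Gardes, L. (2018). Tail dimension reduction for extreme quantile estimation. *Extremes* 21, 57–95.

Girard, S. and C. Pakzad (2024). Functional Extreme-PLS. arXiv:2410.05517.

Girard, S. and C. Pakzad (2025). Extreme-PLS with missing data under weak dependence. arXiv:2511.11338.

Györfi, L., G. Morvai and S. Yakowitz (1998). Limits to consistent on-line forecasting for ergodic time series. *IEEE Trans. Inform. Theory* 44, 886–892.

Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

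Nobel, A. B. (2006). Hypothesis testing for families of ergodic processes. *Bernoulli* 12, 251–269.

Robins, J. M. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16, 285–319.

Ryabko, D. (2019). *Asymptotic Nonparametric Statistical Analysis of Stationary Time Series*. Springer; arXiv:1904.00173.
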